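# Ridge Estimation of Inverse Covariance Matrices: A Necessary and Sufficient Condition for Consistency in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ridge precision estimator of van Wieringen and Peeters is known to be consistent when the dimension is fixed and the penalty parameter tends to zero. We remove both assumptions. For arbitrary dimensions, covariance matrices and targets, and for any data-dependent penalty, the estimator is consistent in Kullback–Leibler loss if and only if an explicit sum of a bias and a variance term tends to zero. This sum also gives the loss to first order. Likelihood cross-validation with $o(n/\ln n)$ folds is shown to be consistent whenever any choice of penalty is. With a growing number of folds it attains the smallest loss on the solution path. The criterion is then worked out for well-conditioned matrices under Frobenius loss, and for infinitely many variates.

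*Keywords:* cross-validation, high-dimensional precision matrix estimation, increasing-dimension asymptotics, multivariate normal, $\ell_2$-penalization

## 1. Introduction

Consider a sample $Y_1,\dots,Y_n$ from $\mathcal N_p(0,\Sigma)$, with $\Sigma$ positive definite (p.d.). Write $\Omega=\Sigma^{-1}$ and $S=n^{-1}\sum_iY_iY_i^{\mathrm T}$. Given a nonrandom symmetric target $T$ and a penalty parameter $\lambda>0$, the ridge estimator $\hat\Omega(\lambda)$ of van Wieringen and Peeters [1] maximizes
$$\ln|\Omega|-\operatorname{tr}(S\Omega)-\tfrac\lambda2\|\Omega-T\|_F^2 .$$
Its inverse is
$$\hat\Sigma(\lambda)=\big[\lambda I+\tfrac14(S-\lambda T)^2\big]^{1/2}+\tfrac12(S-\lambda T),$$
and the pair satisfies the estimating equation
$$\hat\Sigma(\lambda)-S=\lambda\{\hat\Omega(\lambda)-T\}.\tag{1}$$

The estimator is meant for data with $p$ large relative to $n$. Its consistency theorem [1, Proposition 2], however, keeps $p$, $\Sigma$ and $T$ fixed. It also assumes, without verifying this for any selection rule, that the penalty tends to zero. Increasing-dimension asymptotics are left in [1] for further research.

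We let $p$, $\Sigma$ and $T$ depend on $n$ in any manner. Accuracy is measured by
$$J(\lambda)=\operatorname{tr}\{\hat\Omega(\lambda)\Sigma\}+\operatorname{tr}\{\hat\Sigma(\lambda)\Omega\}-2p,$$
which is twice the sum of the two Kullback–Leibler divergences between the fitted and the true distribution. A choice $\lambda_n$ is called *consistent* if $J(\lambda_n)\to0$ in probability.

After a review of earlier work (Section 2), we determine in Section 3 exactly which choices are consistent and what their loss is (Proposition 1, the main result). That section also treats diverging loss and proves the optimality of cross-validation. Section 4 compares the estimator with its two limits, $S^{-1}$ and $T$, and recovers the theorem of [1] as a special case. Section 5 discusses what remains open.

## 2. Existing Results

Later work on this estimator has shown that a suitable penalty improves on maximum likelihood in mean squared error [2], and has carried consistency over to entry-wise penalties [3]. Random matrix theory gives limiting losses, with $p$ proportional to $n$, for other shrinkage estimators, built from $S^{-1}$ or $(S+\lambda I)^{-1}$ [4, 5, 6]. We know of no necessary and sufficient condition for the consistency of $\hat\Omega(\lambda)$ in growing dimension.

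Closest in aim is the finite-sample theory of $\ell_2$-penalized likelihood [7, 8, 9]. Bach [7] obtained, for logistic regression, a two-sided risk expansion whose bias and variance terms are the analogues of ours. That expansion requires a smallness condition involving a second, larger pair of terms, and the upper bounds of [9] are stated in this larger pair. In our problem with $\Sigma=I$, the larger pair is too large by a factor of order $1+\lambda$, so it cannot give a necessary condition. Moreover, the log-determinant does not satisfy the self-concordance and boundedness assumptions of [7, 9].

Optimal tuning over a whole ridge path is classical for *linear* smoothers [10, 11]. From that work we borrow the idea of chaining along the monotone bias and variance. Likelihood cross-validation was proved optimal in [12] for finitely many candidate densities that are bounded away from zero and infinity. Here the path is nonlinear, the likelihood ratios are unbounded, and $\lambda$ ranges over $(0,\infty)$.

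## 3. Loss of the Ridge Estimator in Any Dimension

In this section we linearize the estimator (Section 3.1), characterize its consistency (Section 3.2), and consider diverging loss (Section 3.3) and the choice of $\lambda$ (Section 3.4). All proofs are in Appendix A.

We write $\circ$ for the Hadamard product, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\|\cdot\|$ for the spectral norm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 3.1. Linearization

A joint rotation of the data and the target leaves the loss unchanged. We therefore take $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ with $\sigma_1\ge\dots\ge\sigma_p$. The target need not commute with $\Sigma$. Define the standardized errors of the target and of the sample,
$$\Theta=\Sigma^{1/2}T\Sigma^{1/2}-I,\qquad G=\Sigma^{-1/2}S\Sigma^{-1/2}-I,$$
and the weight matrices $W=W(\lambda)$ and $\bar W=\bar W(\lambda)$ with entries
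$$W_{jh}=\frac{\sigma_j\sigma_h}{\sigma_j\sigma_h+\lambda},\qquad \bar W_{jh}=1-W_{jh}.$$
The loss is governed by the matrix
$$Z=Z(\lambda)=\bar W\circ\Theta-W\circ G,$$
which is affine in $S$.

**Lemma 1 (Linearization).** *For every sample, target and $\lambda>0$,*
$$\big|J-\|Z\|_F^2\big|\le2\eta J,\qquad\text{where }\ \eta=\max\{\|W\circ Z\|,\|\bar W\circ Z\|\}\le\|Z\|_F.$$

The inequality is deterministic, and it does not presuppose that the estimate is near the truth. This is what makes a converse possible.

The expectation of $\|Z\|_F^2$ is
$$\rho_n(\lambda)=b(\lambda)+v_n(\lambda),\qquad b(\lambda)=\sum_{j,h}\bar W_{jh}^2\Theta_{jh}^2,\qquad v_n(\lambda)=\frac2n\sum_{j\le h}W_{jh}^2.\tag{2}$$
The bias term $b$ is nondecreasing in $\lambda$, and the variance term $v_n$ decreases to zero. Put
$$\rho_n^*=\inf_{\lambda>0}\rho_n(\lambda),\qquad e_n(x)=n^{-1}(1+nx)^{2/3}.$$

**Lemma 2 (Uniform concentration).** *There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi^4\le C$ such that, simultaneously for all $\lambda>0$,*
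$$\big|\|Z\|_F^2-\rho_n\big|\le2\Xi\,e_n(\rho_n)\quad\text{if }\rho_n\le1,\qquad\|Z\|_F^2\ge1-6\,\Xi\,n^{-1/3}\quad\text{if }\rho_n>1.$$

### 3.2. Consistency

The two lemmas combine into the main result.

**Proposition 1 (Consistency).** *Let $p$, $\Sigma$ and $T$ be arbitrary.*

*i. For $0<t\le cn^{1/3}$, with probability at least $1-Ct^{-4}$, the following holds for all $\lambda>0$ simultaneously:*
$$|J(\lambda)-\rho_n(\lambda)|\le C\big\{\rho_n(\lambda)^{3/2}+t\,e_n(\rho_n(\lambda))\big\}\quad\text{if }\rho_n(\lambda)\le\tfrac1{25},$$
$$J(\lambda)\ge\tfrac1{50}\quad\text{if }\rho_n(\lambda)>\tfrac1{25}.$$

*ii. Let $p,\Sigma,T$ depend on $n$, and let $\lambda_n>0$ be any random variables, possibly dependent on the data. Then*
$$J(\lambda_n)\xrightarrow{P}0\quad\Longleftrightarrow\quad\rho_n(\lambda_n)\xrightarrow{P}0.$$
*If this holds and $n\rho_n(\lambda_n)\to\infty$ in probability, then $J(\lambda_n)/\rho_n(\lambda_n)\to1$ in probability.*

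*In particular, a consistent choice of penalty exists if and only if $\rho_n^*\to0$.*

*Remark 1.* Consistency in $J$ is equivalent to convergence of the fitted distribution in total variation [13]. It also controls the Frobenius losses used in [1]. Indeed, $J=\sum_j(x_j-1)^2/x_j$, where the $x_j$ are the eigenvalues of $\hat\Omega\Sigma$, and $x_j^{\pm1}\le J+2$. Hence
$$\|\hat\Sigma-\Sigma\|_F^2\le\|\Sigma\|^2J(J+2),\qquad\|\hat\Omega-\Omega\|_F^2\le\|\Omega\|^2J(J+2).\tag{3}$$

*Remark 2.* The choice $T=0$, the Type II estimator of [1], is included. A target computed from independent data is covered by conditioning on those data.

### 3.3. Diverging Loss

Lemma 1 only needs $\eta$, a spectral norm, to be small. Formula (2) therefore stays exact in many situations where the loss tends to infinity.

**Proposition 2 (Diverging loss).** *Let $\lambda_n$ be nonrandom with $n\rho_n(\lambda_n)\to\infty$. Suppose that, at $\lambda_n$,*
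$$\sum_{j=1}^p\Big(\frac1n+\frac j{n^2}\Big)W_{1j}^2\to0\qquad\text{and}\qquad\|W\circ\bar W\circ\Theta\|+\|\bar W\circ\bar W\circ\Theta\|\to0.\tag{4}$$
*Then $J(\lambda_n)/\rho_n(\lambda_n)\to1$ in probability.*

*Remark 3.* The first condition in (4) holds for all $\Sigma$ and $\lambda_n$ when $p=o(n)$. It cannot be dropped. If $p/n\to\gamma\in(0,1)$, the Marchenko–Pastur law gives $J/\rho_n\to1/(1-\gamma)$ for the unpenalized estimator.

### 3.4. Choosing $\lambda$

The function $\rho_n$ depends on the unknown $\Sigma$, so the penalty has to be selected from the data. Split the sample into $K\ge2$ folds of size $m=n/K$. The cross-validation score considered in [1] is
$$\varphi^K(\lambda)=m\sum_{k=1}^K\Big\{-\ln|\hat\Omega_{-k}(\lambda)|+\operatorname{tr}[\hat\Omega_{-k}(\lambda)S_k]\Big\}.$$
Here $S_k$ is the sample covariance matrix of fold $k$, and $\hat\Omega_{-k}$ is computed from the other folds. Let $\hat\lambda$ be any statistic with $\varphi^K(\hat\lambda)\le\inf_{\lambda>0}\varphi^K(\lambda)+1$. The slack allows for an infimum that is not attained.

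**Proposition 3 (Cross-validation).** *Let $p,\Sigma,T$ depend arbitrarily on $n$, and let $K=o(n/\ln n)$. If a consistent choice of penalty exists, then $\hat\lambda$ is consistent. In that case, for every $\varepsilon>0$, the estimator refitted on the whole sample satisfies*
$$J(\hat\lambda)\le(1+\varepsilon)\frac K{K-1}\inf_{\lambda>0}J(\lambda)+O_P(1/n).$$
*The same holds with $\rho_n^*$ in place of $\inf_\lambda J(\lambda)$.*

Thus, when $K\to\infty$, cross-validation attains to first order the loss of an oracle that knows $\Sigma$ and picks the best point on the observed path.

## 4. Comparing the Ridge Estimator with Its Limits

For a p.d. target the solution path runs from $S^{-1}$, if it exists, to $T$. In this section we ask whether an interior point can be consistent when neither end is. The answer is no for well-conditioned $\Sigma$ (Section 4.1) and yes for decaying eigenvalues (Section 4.2).

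### 4.1. Bounded Eigenvalues

**Corollary 1 (Frobenius loss).** *Let the eigenvalues of $\Sigma$ lie in $[1/M,M]$ for a fixed $M$, with $p$ and $T$ arbitrary. For any random $\lambda_n>0$ the following are equivalent:*

*i. $\|\hat\Sigma(\lambda_n)-\Sigma\|_F\to0$ in probability;*

*ii. $\|\hat\Omega(\lambda_n)-\Omega\|_F\to0$ in probability;*

*iii. $\dfrac{\lambda_n^2\|T-\Omega\|_F^2+p^2/n}{(1+\lambda_n)^2}\to0$ in probability.*

*For nonrandom $\lambda_n$ they are also equivalent to $\mathbb E\|\hat\Sigma(\lambda_n)-\Sigma\|_F^2\to0$. Some $\lambda_n$ satisfies them if and only if $\min\{\|T-\Omega\|_F^2,\ p^2/n\}\to0$.*

*Remark 4.* Fix $p$, $\Sigma$ and a p.d. target, as in [1]. Then (iii) holds whenever $\lambda_n\to0$ in probability, and this is also necessary unless $T=\Omega$. Evaluating (1) at the leading eigenvector of $\hat\Sigma$ gives $\|\hat\Sigma\|\le\max\{\|S\|,\|T^{-1}\|\}$. By uniform integrability, (i) then holds in mean square for random $\lambda_n$ too. This recovers [1, Proposition 2].

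### 4.2. Decaying Eigenvalues

The inequalities $\bar W_{jh}^2\sigma_j\sigma_h\le\lambda/4$ and $W_{jh}\le\min\{1,\sigma_j\sigma_h/\lambda\}$ give
$$b(\lambda)\le\frac\lambda4\|T-\Omega\|_F^2,\qquad v_n(\lambda)\le\frac2n\sum_{j,h}\min\Big\{1,\frac{\sigma_j^2\sigma_h^2}{\lambda^2}\Big\}.\tag{5}$$
Suppose, for example, that $\sigma_j\le Mj^{-\alpha}$ with $\alpha>1/2$, and that $\|T-\Omega\|_F\le M$. For $x\ge1$, at most $x(1+\ln x)$ pairs have $jh\le x$. The sum in (5) is therefore $O\{\lambda^{-1/\alpha}\ln(1/\lambda)\}$ as $\lambda\to0$. By Proposition 3 the cross-validated estimator has loss $O_P\{(\ln n/n)^{\alpha/(\alpha+1)}\}$, however large $p$ is.

One can say exactly when the dimension is irrelevant in this way. Let $\Sigma_\infty\ne\Gamma_\infty$ be infinite symmetric matrices that act boundedly on $\ell^2$ and whose leading $p\times p$ blocks $\Sigma_p$ and $\Gamma_p$ are p.d. We observe the first $p$ variates, so that $\Sigma=\Sigma_p$, and we use the target $T=\Gamma_p^{-1}$.

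**Corollary 2 (Unrestricted dimension).** *A consistent choice of penalty exists for every sequence $p=p_n$ if and only if $\|\Sigma_\infty\|_F<\infty$ and the laws $\mathcal N(0,\Sigma_\infty)$ and $\mathcal N(0,\Gamma_\infty)$ on $\mathbb R^{\mathbb N}$ are mutually absolutely continuous.*

Equivalence to a Gaussian reference law has served as an assumption for the functional graphical lasso [14]. For the ridge estimator it is also necessary.

## 5. Discussion

We characterized the consistency of the ridge precision estimator without conditions on the dimension, the spectrum or the target. The single function (2) decides consistency and gives the loss to first order. Cross-validation finds a consistent penalty whenever there is one.

Three cases are not settled here. Proposition 3 needs folds much larger than $\ln n$, so it does not cover leave-one-out cross-validation. Lemma 1 allows a target computed from the same sample, but the probabilistic results do not. Finally, when $\rho_n$ stays away from zero and (4) fails, we prove inconsistency but do not evaluate the loss.

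## Appendix A. Proofs

This appendix proves Lemmas 1 and 2, Propositions 1–3, and Corollaries 1 and 2. We use two known theorems.

**Theorem 1** ([15, Theorem 5.10]; [16, Theorem 8]). *Let $f\neq0$ be a polynomial of degree at most four in independent standard normal variables. Then $\mathbb Ef^4\le C(\mathbb Ef^2)^2$, and $P(|f|\le\epsilon\,\mathbb E|f|)\le C\epsilon^{1/4}$ for all $\epsilon>0$.*

**Theorem 2** ([17, Theorem 1]). *Let random variables $U_0,\dots,U_q$ and numbers $F_0\le\dots\le F_q$ satisfy $\mathbb E(U_i-U_j)^4\le(F_i-F_j)^2$ for all $i,j$. Then $\mathbb E\max_i(U_i-U_0)^4\le C(F_q-F_0)^2$.*

Let $U(\lambda)$ be a family of Gaussian polynomials of degree at most four, continuous in $\lambda$. Suppose that $\mathbb E\{U(\lambda)-U(\mu)\}^2\le a|F(\lambda)-F(\mu)|$ on a set $\mathcal I\subset(0,\infty)$, with $F$ monotone. Applying both theorems to finite subsets that increase to a dense subset of $\mathcal I$ gives
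$$\mathbb E(\operatorname{osc}_{\mathcal I}U)^4\le Ca^2(\operatorname{osc}_{\mathcal I}F)^2,\tag{A.1}$$
where osc denotes supremum minus infimum.

Suppose in addition that $a\le C/n$, $F\ge0$ and $\mathbb EU(\lambda)^2\le CF(\lambda)/n$. On the part of $\mathcal I$ where $2^{l}\le1+nF<2^{l+1}$ we then have $\mathbb E\sup|nU|^4\le C4^l$. Since $\sum_l4^l2^{-8l/3}<\infty$,
$$\mathbb E\sup_{\lambda\in\mathcal I}\big\{|U(\lambda)|/e_n(F(\lambda))\big\}^4\le C.\tag{A.2}$$

For a nonrandom matrix $A$, diagonalizing its symmetric part writes $\langle G,A\rangle$ as a weighted sum of independent centered $\chi^2_1$ variables. A variance calculation and Bernstein's inequality give
$$\mathbb E\langle G,A\rangle^2\le\frac2n\|A\|_F^2,\qquad P\Big\{|\langle G,A\rangle|>C\|A\|_F\big(\sqrt{t/n}+t/n\big)\Big\}\le2e^{-t}.\tag{A.3}$$

**Proof of Lemma 1.** Put $X=\Sigma^{1/2}\hat\Omega\Sigma^{1/2}$ and $Q=X+X^{-1}-2I\succeq0$. Then
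$$J=\operatorname{tr}Q=\langle X-I,\,I-X^{-1}\rangle.$$
Entry $(j,h)$ of (1) is equivalent to $\sigma_j\sigma_h(X^{-1}-I-G)_{jh}=\lambda(X-I-\Theta)_{jh}$. Dividing by $\sigma_j\sigma_h+\lambda$ yields
$$Z=\bar W\circ(X-I)+W\circ(I-X^{-1}).\tag{A.4}$$
Equivalently,
$$X-I=Z+W\circ Q,\qquad I-X^{-1}=Z-\bar W\circ Q.\tag{A.5}$$
Take the inner product of these two identities, and use $|\langle A,Q\rangle|\le\|A\|\operatorname{tr}Q$:
$$J=\|Z\|_F^2+\langle W\circ Z-\bar W\circ Z,\,Q\rangle-\sum_{j,h}W_{jh}\bar W_{jh}Q_{jh}^2\le\|Z\|_F^2+2\eta J.$$

For the other direction let $H=X^{1/2}-X^{-1/2}$, so that $\|H\|_F^2=J$. For $x>0$ we have $1-x^{-1}\le x^{1/2}-x^{-1/2}\le x-1$. Hence $X-I=H+Q_1$ and $I-X^{-1}=H-Q_2$, with $Q_1,Q_2\succeq0$ and $Q_1+Q_2=Q$. The inner product of (A.4) with $Z$ is
$$\|Z\|_F^2=\langle Z,H\rangle+\langle\bar W\circ Z,Q_1\rangle-\langle W\circ Z,Q_2\rangle\le\tfrac12\|Z\|_F^2+\tfrac12J+\eta J.$$
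Thus $\|Z\|_F^2\le(1+2\eta)J$. Finally, $\eta\le\|Z\|_F$ because all weights lie in $[0,1]$. $\square$

**Proof of Lemma 2.** Write $\|Z\|_F^2=b+\hat v-2U$, where
$$\hat v=\|W\circ G\|_F^2,\qquad U=\langle G,W\circ\bar W\circ\Theta\rangle.$$
Here $\mathbb E\hat v=v_n$, and $\hat v$ is nonincreasing in $\lambda$. All entries of $W$ move in the same direction with $\lambda$, and $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$. With $\Delta$ denoting the increment between two values of $\lambda$, it follows that
$$\|\Delta W\circ\Theta\|_F^2\le|\Delta b|,\qquad\|\Delta W\circ G\|_F^2\le|\Delta\hat v|,\qquad\|\Delta W\|_F^2\le n|\Delta v_n|.\tag{A.6}$$
The map $x\mapsto x(1-x)$ is 1-Lipschitz on $[0,1]$. By (A.3), $\mathbb E(\Delta U)^2\le2|\Delta b|/n$ and $\mathbb EU^2\le2b/n$. So (A.2) applies to $U$ with $F=b$.

Next, $G=n^{-1}\sum_i\xi_i$, where $\xi_i=z_iz_i^{\mathrm T}-I$ and the $z_i$ are independent standard normal vectors. For symmetric $w$, the variables $\langle\xi_i,w\circ\xi_{i'}\rangle$ with $i\le i'$ are uncorrelated. Those with $i<i'$ have variance at most $4\|w\|_F^2$. Therefore
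$$\operatorname{Var}\langle G,w\circ G\rangle\le8n^{-2}\|w\|_F^2+n^{-3}\operatorname{Var}\langle\xi_1,w\circ\xi_1\rangle.\tag{A.7}$$
If the entries of $w$ lie in $[0,1]$ and $s=n^{-1}\sum_{j,h}w_{jh}$, Minkowski's inequality bounds the right-hand side by $C(s+s^2)/n$. Take for $w$ the matrix $W\circ W$ and its increments. This shows that (A.2) applies to $\hat v-v_n$ on $\{v_n\le1\}$, with $F=v_n$.

We thus obtain $\Xi$, with $\mathbb E\,\Xi^4\le C$, such that
$$2|U|\le\Xi\,e_n(b)\ \text{ for all }\lambda,\qquad|\hat v-v_n|\le\Xi\,e_n(v_n)\ \text{ if }v_n\le1.$$
This proves the case $\rho_n\le1$. For the other case put $\epsilon=2\Xi n^{-1/3}$. Since $e_n(x)\le2n^{-1/3}\max(1,x)$,
$$\|Z\|_F^2\ge(1-\epsilon)b+\hat v-\epsilon\quad\text{for all }\lambda.\tag{A.8}$$
Monotonicity of $\hat v$ and continuity of $v_n$ give $\hat v\ge\min(v_n,1)-\epsilon$. If $\rho_n>1$, then $b+\min(v_n,1)\ge1$, and so $\|Z\|_F^2\ge1-3\epsilon$ when $\epsilon\le1$. For $\epsilon>1$ this bound is trivial. $\square$

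**Proof of Proposition 1.** (i) Take $c=1/400$. The event $\Xi\le t$ has probability at least $1-Ct^{-4}$, and on it $2\Xi e_n(1)\le1/100$.

If $\rho_n\le1/25$, Lemma 2 gives $\|Z\|_F\le1/4$. Lemma 1 then gives $J\le2\|Z\|_F^2$ and $|J-\|Z\|_F^2|\le4\|Z\|_F^3$. Together with Lemma 2 this is the first claim.

If $\rho_n>1/25$, Lemma 2 gives $\|Z\|_F^2\ge3/100$. By Lemma 1, $J\ge\|Z\|_F^2/(1+2\|Z\|_F)\ge1/50$.

(ii) The event in (i) does not depend on $\lambda$, so we may substitute $\lambda_n$. The equivalence follows with $t=n^{1/6}$. For the ratio, fix $t$, let $n\to\infty$, and then let $t\to\infty$. $\square$

**Proof of Proposition 2.** The proof of Lemma 2 shows that $\operatorname{Var}\|Z\|_F^2\le C(\rho_n+\rho_n^2)/n$. Hence $\|Z\|_F^2/\rho_n\to1$ in probability. By Lemma 1 and (4), it remains to show that $\|w\circ G\|\to0$ in probability for $w=W\circ W$ and $w=W\circ\bar W$. In both cases $0\le w_{jh}\le W_{1j}$, and $W_{1j}$ is nonincreasing in $j$.

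Write $w\circ G=A+A^{\mathrm T}$ with $A$ lower triangular. For $1\le2^l\le p$, let $A_l$ consist of the rows $2^l\le j<2^{l+1}$ of $A$. Then $\|A\|^2\le\sum_l\|A_l\|^2$, and $A_l$ has fewer than $2^{l+1}$ nonzero columns.

For unit vectors $x,y$ we have $x^{\mathrm T}A_ly=\langle G,B\rangle$ for a nonrandom $B$ with $\|B\|_F\le W_{1,2^l}$. The norm $\|A_l\|$ is at most twice the maximum of this form over $1/4$-nets of the two spheres. Such nets can be chosen with at most $9^{3\cdot2^l}$ pairs. By (A.3) and a union bound,
$$\mathbb E\|A_l\|^2\le CW_{1,2^l}^2\Big(\frac{2^l}n+\frac{4^l}{n^2}\Big)\le C\sum_{2^{l-1}<j\le2^l}\Big(\frac1n+\frac j{n^2}\Big)W_{1j}^2.$$
The sum over $l$ tends to zero by (4). $\square$

**Proof of Proposition 3.** By Proposition 1, $\rho_n^*\to0$. Also $m/\ln n\to\infty$. Let $N=n-m\ge n/2$.

Write $X_k,Z_k,Q_k,J_k,\hat v_k,\Xi_k$ for the quantities above, computed from the $k$th training sample. Let $G_k=\Sigma^{-1/2}S_k\Sigma^{-1/2}-I$, which is independent of that sample. Up to a term free of $\lambda$, the score $\varphi^K/n$ equals $\bar\ell=K^{-1}\sum_k\ell_k$, where
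$$\ell_k=L(X_k)+\langle G_k,X_k-I\rangle,\qquad L(X)=\operatorname{tr}X-p-\ln|X|.$$
Fix a small $\delta\in(0,1/32]$ and let $\Lambda=\{\lambda:\rho_N(\lambda)\le\delta\}$. We show that $\bar\ell$ is bounded away from zero outside $\Lambda$ and is close to $\rho_N/2$ on $\Lambda$. Throughout, $n$ is large.

*Step 1: the training samples.* With probability tending to one, for all $k$ and $\lambda$,
$$\Xi_k\le N^{3/10},\qquad v_N(\lambda)\le4n^8\{1+\hat v_k(\lambda)\}^2.\tag{A.9}$$
The first bound fails for a given $k$ with probability at most $CN^{-6/5}$.

For the second, let $\lambda_l$ solve $v_N(\lambda_l)=n^84^l$, for those integers $l\ge0$ for which a solution exists. By Theorem 1, $P\{\hat v_k(\lambda_l)\le2^l\}\le Cn^{-2}2^{-l/4}$. These probabilities sum over $k$ and $l$ to $O(1/n)$. Outside these events, monotonicity shows that $\hat v_k(\lambda)\le2^l$ implies $v_N(\lambda)\le n^84^l$. Choosing $l$ with $2^{l-1}<1+\hat v_k(\lambda)\le2^l$ gives (A.9).

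From now on the training samples are taken to satisfy (A.9). Lemmas 1 and 2 then give
$$\|Z_k\|_F^2\le2\delta\ \text{ and }\ J_k\le4\delta\quad\text{on }\Lambda,\qquad J_k\ge\delta/4\quad\text{outside }\Lambda.\tag{A.10}$$

*Step 2: regularity of the path.* Fix $k$ and omit it from the notation. For $r\ge1$ let $\mathcal I_r=\{\lambda:J(\lambda)\le r\}$. Define the nondecreasing function $F=b-\hat v-Nv_N$.

On $\mathcal I_r$, Lemma 1 gives $\|Z\|_F\le3r$. Then (A.8) gives $b+\hat v\le Cr^2$, and (A.9) gives
$$|F|\le Cn^9r^4\quad\text{on }\mathcal I_r.\tag{A.11}$$

Let $\lambda,\mu\in\mathcal I_r$, and put
$$A=X(\lambda)-X(\mu),\qquad B=X(\mu)^{-1}-X(\lambda)^{-1}=X(\lambda)^{-1}AX(\mu)^{-1}.$$
By (A.5),
$$E:=\bar W(\lambda)\circ A+W(\lambda)\circ B=Z(\lambda)-Z(\mu)+\{W(\lambda)-W(\mu)\}\circ Q(\mu).$$
Since $\|Q(\mu)\|_F\le r$, (A.6) yields $\|\Delta Z\|_F^2\le2|\Delta F|$ and $\|E\|_F\le3r|\Delta F|^{1/2}$.

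Each $E_{jh}$ is a convex combination of $A_{jh}$ and $B_{jh}$. If these have the same sign, then $|E_{jh}|\ge\min(|A_{jh}|,|B_{jh}|)$. In all cases, therefore, $A_{jh}B_{jh}\le|E_{jh}|(|A_{jh}|+|B_{jh}|)$. The eigenvalues of $X(\lambda)$ and $X(\mu)$ lie in $[1/(3r),3r]$, so
$$\frac{\|A\|_F^2}{9r^2}\le\langle A,B\rangle\le\|E\|_F(\|A\|_F+\|B\|_F)\le10r^2\|E\|_F\|A\|_F.$$
With $R=W\circ Q=X-I-Z$, we conclude that on $\mathcal I_r$
$$\|\Delta X\|_F+\|\Delta R\|_F\le Cr^5|\Delta F|^{1/2},\qquad|\Delta L(X)|\le Cr^6|\Delta F|^{1/2}.\tag{A.12}$$
For the last bound, note that $\operatorname{tr}(X+X^{-1})$ is convex. The gradient $I-X^{-1}$ of $L$ therefore has squared Frobenius norm at most $r(r+2)$ on the segment from $X(\lambda)$ to $X(\mu)$.

*Step 3: discretization.* Let $r=1,2,4,\dots$. By (A.11), $\mathcal I_r$ can be split into at most $(nr)^{30}$ cells, on each of which $\operatorname{osc}F\le Cn^{-21}r^{-26}$. By (A.12), $L(X_k)$ and $\|R_k\|_F$ oscillate by at most $1/n$ on each cell.

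Condition on the $k$th training sample. Apply (A.1), with $a=Cr^{10}$, to $\langle G_k,X_k\rangle$ and to $\langle G_k,R_k\rangle$. The probability that either oscillates by more than $1/n$ on some cell of $\mathcal I_r$ is at most
$$C\,(nr)^{30}\,n^4\,(r^{10}n^{-21}r^{-26})^2=Cn^{-8}r^{-2}.$$
The sum over $r$ and $k$ tends to zero. We may thus assume that $\ell_k$ oscillates by at most $2/n$, and $\langle G_k,R_k\rangle$ by at most $1/n$, on every cell.

*Step 4: the score outside $\Lambda$.* We use the classical Hellinger-affinity bound for likelihood ratios (cf. [18]). For fixed $\lambda$, conditionally on the training sample, Gaussian integration gives
$$\mathbb E\,e^{-m\ell_k/4}=|X_k|^{m/4}\,\big|\tfrac12(I+X_k)\big|^{-m/2}=|I+Q_k/4|^{-m/4}\le(1+J_k/4)^{-m/4}.$$
By Markov's inequality,
$$P\{\ell_k\le\tfrac12\ln(1+J_k/4)\}\le(1+J_k/4)^{-m/8}.$$

The complement of $\Lambda$ is covered by $\mathcal I_1\setminus\Lambda$ and the sets $\mathcal I_r\setminus\mathcal I_{r/2}$, $r=2,4,\dots$. For each $r$, pick one point of the corresponding set in every cell of $\mathcal I_r$ that meets it. By (A.10), the probabilities above sum, over all these points and all $k$, to at most
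$$Kn^{30}(1+\delta/16)^{-m/8}+K\sum_{r=2,4,\dots}(nr)^{30}(1+r/8)^{-m/8}.$$
This tends to zero, because $1+r/8\ge r^{1/4}$ and $m/\ln n\to\infty$. By Step 3, with probability tending to one,
$$\inf_{\lambda\notin\Lambda}\bar\ell(\lambda)\ge\tfrac12\ln(1+\delta/16)-2/n.\tag{A.13}$$

*Step 5: the score on $\Lambda$.* We have $\Lambda\subset\mathcal I_1$. Pick one point of $\Lambda$ in every cell of $\mathcal I_1$ that meets it. By (A.3), the event $|\langle G_k,R_k\rangle|>\delta\|R_k\|_F$ has conditional probability at most $2e^{-c\delta^2m}$ at each such point. There are at most $Kn^{30}$ points, and $\|R_k\|_F\le J_k$. By Step 3, with probability tending to one,
$$|\langle G_k,R_k\rangle|\le\delta J_k+2/n\quad\text{for all }k\text{ and all }\lambda\in\Lambda.$$
By (A.10), the eigenvalues of $X_k$ are $1+O(\sqrt\delta)$ on $\Lambda$. Taylor's formula gives $2L(X_k)=\{1+O(\sqrt\delta)\}J_k$. With Lemma 1 this yields, with absolute implied constants,
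$$2\ell_k=\{1+O(\sqrt\delta)\}\|Z_k\|_F^2+2\langle G_k,Z_k\rangle+O(1/n).$$

The linear terms average to
$$\frac1K\sum_k\langle G_k,Z_k\rangle=\langle G,\bar W\circ\Theta\rangle-\frac1{K(K-1)}\sum_{k\ne k'}\langle G_k,W\circ G_{k'}\rangle.$$
By (A.3) and (A.6), the bound (A.2) applies to the first term with $F=b$. In the second term, distinct unordered pairs are uncorrelated. With any symmetric $w$ in place of $W$, its second moment is therefore at most $8\|w\|_F^2/\{K(K-1)m^2\}\le16\|w\|_F^2/n^2$. So (A.2) applies to it with $F=v_n$.

Apply Lemma 2 to each $\|Z_k\|_F^2$, and note that the average of the $\Xi_k$ has fourth moment at most $C$. We obtain $\Xi'$, with $\mathbb E(\Xi')^4\le C$, such that on $\Lambda$
$$|2\bar\ell-\rho_N|\le C\sqrt\delta\,\rho_N+\Xi'e_n(\rho_N).$$
Young's inequality gives
$$t\,e_n(x)\le\sqrt\delta\,(x+1/n)+t^3/(\delta n).\tag{A.14}$$
Hence, uniformly on $\Lambda$,
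$$|2\bar\ell-\rho_N|\le C\sqrt\delta\,\rho_N+O_P(1/n).\tag{A.15}$$

*Step 6: conclusion.* We have $\rho_n\le\rho_N\le\frac K{K-1}\rho_n$. Choose a nonrandom $\lambda^*$ with $\rho_N(\lambda^*)\le\frac K{K-1}\rho_n^*+1/n$. Then $\lambda^*\in\Lambda$, and (A.15) gives
$$\bar\ell(\hat\lambda)\le\bar\ell(\lambda^*)+1/n=o_P(1).$$
By (A.13), $\hat\lambda\in\Lambda$ with probability tending to one. Using (A.15) at both $\hat\lambda$ and $\lambda^*$,
$$\rho_n(\hat\lambda)\le(1+C\sqrt\delta)\frac K{K-1}\rho_n^*+O_P(1/n).$$

Finally, Proposition 1(i) and (A.14) give $|J-\rho_n|\le C\sqrt\delta\,\rho_n+O_P(1/n)$ uniformly on $\{\rho_n\le\delta\}$. Elsewhere Lemmas 1 and 2 give $J\ge\delta/4\ge\rho_n^*$, with probability tending to one. So the last display holds for $J(\hat\lambda)$ as well, and
$$\rho_n^*\le(1+C\sqrt\delta)\inf_\lambda J(\lambda)+O_P(1/n).$$
As $\delta$ can be taken arbitrarily small, the proposition follows. $\square$

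**Proof of Corollary 1.** Up to factors depending only on $M$, we have $W_{jh}\asymp1/(1+\lambda)$, $\bar W_{jh}\asymp\lambda/(1+\lambda)$ and $\|\Theta\|_F\asymp\|T-\Omega\|_F$. So the expression in (iii) is of the same order as $\rho_n(\lambda_n)$.

Likewise $\|\hat\Omega-\Omega\|_F\asymp\|X-I\|_F$ and $\|\hat\Sigma-\Sigma\|_F\asymp\|X^{-1}-I\|_F$. Each of these tends to zero if and only if $J$ does. Proposition 1 now gives the equivalence of (i)–(iii). The last claim of the corollary follows from $\inf_\lambda(\lambda^2x+y)/(1+\lambda)^2=xy/(x+y)$.

It remains to deduce convergence in mean square from (iii) for nonrandom $\lambda=\lambda_n$. Put $t=(1+\lambda)/(8M^2)$. On $\{\|G\|_F\le t\}$ we have $\|W\circ G\|_F\le1/8$, and hence $\|Z\|_F\le1/4$ for large $n$. By Lemma 1 and (3), this event contributes $O(\mathbb E\|Z\|_F^2)=o(1)$.

For the complementary event, rewrite (1) as
$$(\hat\Sigma-\Sigma)-\lambda(\hat\Omega-\Omega)=S-\Sigma+\lambda(\Omega-T).$$
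Since $\langle\hat\Sigma-\Sigma,\hat\Omega-\Omega\rangle=-J\le0$, it follows that
$$\|\hat\Sigma-\Sigma\|_F\le M\|G\|_F+\lambda\|T-\Omega\|_F.$$
By (iii), $\lambda\|T-\Omega\|_F=o(t)$ and $\mathbb E\|G\|_F^2=p(p+1)/n=o(t^2)$. Put $V=\|G\|_F^2-\mathbb E\|G\|_F^2$. On $\{\|G\|_F>t\}$ we then have, for large $n$, both $V\ge t^2/2$ and $\|\hat\Sigma-\Sigma\|_F^2\le8M^2V$.

The variable $\|\xi_1\|_F^2=|z_1|^4-2|z_1|^2+p$ has variance $O(p^3)$. So (A.7) gives $\mathbb EV^2\le C(p^2/n^2+p^3/n^3)$. By Theorem 1 and $p^2\le nt^2$, this event contributes at most
$$CM^2t^{-6}\,\mathbb EV^4\le CM^2(t^{-2}n^{-2}+n^{-3})\to0.\qquad\square$$

**Proof of Corollary 2.** By Proposition 1, the property in question is equivalent to $\epsilon_n:=\sup_p\rho_n^*\to0$. Write $\Theta_p$ for $\Theta$ in dimension $p$.

*Sufficiency.* Let $D_p=\Gamma_p^{-1}-\Sigma_p^{-1}$. Under $\mathcal N(0,\Sigma_\infty)$, the likelihood ratios of the first $p$ coordinates form a martingale with an almost surely positive, finite limit. Their logarithms, $-\frac12y^{\mathrm T}D_py$ plus constants, are therefore Cauchy in probability. By Theorem 1 they are Cauchy in $L^1$, and then in $L^2$.

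For symmetric $D$, the variance of $y^{\mathrm T}Dy$ is $2\|\Sigma_p^{1/2}D\Sigma_p^{1/2}\|_F^2$. So for each $\epsilon>0$ there is a $q$ such that
$$\big\|\Sigma_p^{1/2}\big(D_p-D_{\min(p,q)}\big)\Sigma_p^{1/2}\big\|_F\le\epsilon\quad\text{for all }p,$$
where the smaller matrix is padded with zeros. Since $\Theta_p=\Sigma_p^{1/2}D_p\Sigma_p^{1/2}$, the inequalities leading to (5) give, for all $p$,
$$\sqrt{b(\lambda)}\le\epsilon+\sqrt\lambda\max_{q'\le q}\|D_{q'}\|_F,\qquad v_n(\lambda)\le\frac{2\|\Sigma_\infty\|_F^4}{n\lambda^2}.$$
Taking $\lambda=n^{-1/3}$ shows that $\limsup_n\epsilon_n\le\epsilon^2$. Hence $\epsilon_n\to0$.

*Necessity.* Choose $\lambda_{n,p}$ with $\rho_n(\lambda_{n,p})\le\epsilon_n+1/n$, and let $s$ bound the operator norms of $\Sigma_\infty$ and $\Gamma_\infty$. From (2),
$$nv_n(\lambda)\ge\frac{\|\Sigma_p\|_F^4}{(s^2+\lambda)^2},\qquad b(\lambda)\ge\frac{\lambda^2\|\Theta_p\|_F^2}{(s^2+\lambda)^2}.$$

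Suppose that $\|\Sigma_\infty\|_F=\infty$. For each large $n$, the first inequality forces $\lambda_{n,p}\to\infty$ as $p\to\infty$. The second then gives $\limsup_p\|\Theta_p\|_F^2\le\epsilon_n+1/n$. Thus $\|\Theta_p\|_F\to0$, and
$$\|\Gamma_p-\Sigma_p\|_F\le s\|(I+\Theta_p)^{-1}-I\|_F\to0.$$
This contradicts $\Sigma_\infty\ne\Gamma_\infty$.

To prove equivalence of the laws, fix $n$ with $\epsilon_n+1/n\le1/16$. For $p=n$ there is a $\lambda_0>0$ with $v_n(\lambda_0)\ge1$. By eigenvalue interlacing this inequality persists for all $p\ge n$. For those $p$ we thus have $\lambda_{n,p}>\lambda_0$, so that $B=\bar W(\lambda_0)\circ\Theta_p$ satisfies $\|B\|_F\le1/4$.

In the eigenbasis of $\Sigma_p$ we have $\Theta_p=B+\Sigma_pB\Sigma_p/\lambda_0$. Hence $\|\Theta_p\|_F$ is bounded in $p$. Moreover, $\Sigma_p^2\preceq s\Sigma_p\preceq s^2(I+\Theta_p)$, and therefore
$$I+\Theta_p\succeq\tfrac34I-\frac{s^2}{4\lambda_0}(I+\Theta_p).$$
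So $\|(I+\Theta_p)^{-1}\|$ is bounded as well.

The two Kullback–Leibler divergences between $\mathcal N_p(0,\Sigma_p)$ and $\mathcal N_p(0,\Gamma_p)$ sum to $\frac12\operatorname{tr}\{\Theta_p^2(I+\Theta_p)^{-1}\}$, which is thus bounded in $p$. Both likelihood-ratio martingales are then uniformly integrable, and the two laws are mutually absolutely continuous. This last step is Hájek's criterion [19]. $\square$
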